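# Gradient-Norm Penalties in High Dimension: Fewer Second Gradients, Larger Local Interval, and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSpeed is a federated optimizer that differentiates every minibatch twice. To first order, the second gradient adds a penalty of weight $\beta$ on the mean squared norm of the stochastic gradient. Its authors suggest a single-call variant to save this cost. We determine how much can be saved by any gradient-based algorithm that finds an $\epsilon$-stationary point of the penalized non-convex objective. We assume mean-square smoothness $L$, noise bounded by $\sigma$, a smooth penalty and initial gap $\Delta$, and put $b=\beta L\le 1/2$. For $\epsilon$ well below $b\sigma$ and $\sqrt{bL\Delta}$, every algorithm needs either $\Omega(b^3L\Delta\sigma^2/\epsilon^4)$ repeated gradient calls on previously used samples, or $\Omega(d^2b^5L\Delta\sigma^4/\epsilon^6)$ calls in total. This holds when the dimension $d$ is large and the Lipschitz constant of the sample Hessians is allowed to be of order $\epsilon^{-2}$. For large $d$, both bounds are attained up to constants. Thus the second gradient can be restricted to a fraction of order $b^3$ of the usual sample budget, and going below that fraction forces a cost quadratic in the dimension.

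## 1 Introduction

Since McMahan et al. (2017), federated learning has traded local computation for fewer communication rounds. FedSpeed (Sun et al., 2023) spends part of this computation on a *gradient perturbation*. On one minibatch $\xi$, client $i$ computes

$$
g_1=\nabla F_i(x;\xi),\qquad g_2=\nabla F_i(x+\rho g_1;\xi),\qquad \tilde g=(1-\alpha)g_1+\alpha g_2 .
\tag{1}
$$

Following Zhao et al. (2022), Sun et al. interpret $\tilde g$ as an approximate gradient of the minibatch loss plus $\frac\beta2\|\nabla F_i(x;\xi)\|^2$, with $\beta=\alpha\rho$. They use this penalty to explain the improved test accuracy. They also report that a round takes about 1.57 times as long as a round of FedAvg, and propose a single-call method as future work.

Their convergence analysis does not tell us whether such a method can exist. It concerns the unpenalized loss, and its $O(1/T)$ rate uses a local interval $K$ of order $T$ together with $\rho=O(1/\sqrt T)$. The penalty then vanishes as fast as the target accuracy. We ask what happens when the penalty is kept and must actually be optimized.

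The difficulty is that a single gradient gives a noisy *value* of the penalty, while two gradients of the same sample give a noisy *gradient* of it. One might hope to recover the missing direction from many single gradients, since each is a full vector in $\mathbb R^d$. We show that, in the worst case, this is no easier than working from the values alone.

Our contributions are as follows. They hold under Assumptions 4.1–4.3, with $b=\beta L\le1/2$.

- We prove a lower bound for all randomized gradient algorithms, with unlimited memory and communication. For sufficiently small $\epsilon$, sufficiently large $d$, and a Hessian Lipschitz constant of order $\epsilon^{-2}$, an algorithm needs $\Omega(b^3L\Delta\sigma^2/\epsilon^4)$ repeated calls or $\Omega(d^2b^5L\Delta\sigma^4/\epsilon^6)$ total calls. The hard instance has identical clients.
- We match both alternatives in high dimension, using $O(L\Delta/\epsilon^2)$ rounds. We also show that for $\epsilon\ge 32b\sigma$, single calls suffice at a dimension-free cost.
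- In the regime of the lower bound and for a fixed penalty weight, the best average local interval for accuracy $\epsilon\asymp T^{-1/2}$ in $T$ rounds with $m$ clients is $\Theta(T/m)$ with repeated calls. Without them it is $\Theta(d^2T^2/m)$.

## 2 Related Work

**Gradient perturbation.** Update (1) is a variant of sharpness-aware minimization (SAM; Foret et al., 2021). Andriushchenko & Flammarion (2022) show that the size of the minibatch used for the perturbation matters for generalization. Qu et al. (2022) bring SAM to federated learning. Several methods reduce its cost. LookSAM (Liu et al., 2022) computes the extra gradient periodically and reuses it in between, an idea that we borrow. FedLESAM (Fan et al., 2024) uses one backward pass and perturbs along a difference of global models. Ahn et al. (2024) give upper bounds for finding flat minima by random and by sharpness-aware perturbations. Smith et al. (2021) find a similar penalty implicit in multi-epoch SGD, whose later epochs consist of repeated calls in our terminology. In meta-learning, Fallah et al. (2020) show that dropping a Hessian-vector product leaves an error floor, which a finite difference of gradients removes.

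**Oracle lower bounds.** Carmon et al. (2020) introduce randomly rotated chains with a soft projection for non-convex lower bounds. Arjevani et al. (2023) add an oracle that is informative only with small probability. They obtain $\Omega(\epsilon^{-4})$ under bounded variance, and $\Omega(\epsilon^{-3})$ under mean-square smoothness, which SPIDER attains with two calls per sample (Fang et al., 2018). For these ordinary expected losses, single-call SGD is already dimension-free. A quadratic dependence on $d$ is known for noisy derivative-free convex optimization (Shamir, 2013). Xia & Yuan (2026) study joint dimension–accuracy lower bounds for non-convex function-value oracles.

Our proof uses the rotation and soft projection of Carmon et al., rare informative samples as in Arjevani et al., and a hypercube information argument in the style of Shamir. The new ingredients are a noise model that makes a full gradient no more informative than a noisy scalar, and a chain in which only the penalty points to the next link. We are not aware of an earlier tight trade-off between repeated calls and total calls for this objective.

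## 3 Methodology

This section defines the objective and the oracle, and then gives the algorithm that matches our lower bound.

**Notations and preliminary.** There are $m$ clients, and client $i$ draws samples $\xi$ from a distribution $\mathcal D_i$. A sample may be a whole minibatch. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. For $x\in\mathbb R^d$, define

$$
F(x)=\frac1m\sum_{i=1}^m\mathbb E\,F_i(x;\xi),\qquad
P(x)=\frac1{2m}\sum_{i=1}^m\mathbb E\|\nabla F_i(x;\xi)\|^2,\qquad
\mathcal L=F+\beta P .
\tag{2}
$$

An algorithm makes a sequence of adaptive *calls*. In each call it chooses a point $x$ and a sample, and receives $\nabla F_i(x;\xi)$. A *fresh* call draws a new independent sample from a chosen client. A *repeated* call uses any sample drawn earlier. An $(N,R)$-algorithm makes at most $N$ calls, of which at most $R$ are repeated. It is *single-call* if $R=0$, while FedSpeed with fresh minibatches has $R=N/2$.

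An algorithm may be randomized and may know all problem parameters. It *reaches accuracy* $\epsilon$ if its output satisfies $\mathbb E\|\nabla\mathcal L(\hat x)\|\le\epsilon$ on every admissible instance. With the constants $L,M,\sigma,\Delta$ of Section 4, put

$$
b=\beta L,\qquad A=\frac{b\sigma}{\epsilon},\qquad J=\frac{bL\Delta}{\epsilon^2},
$$

$$
N_{\rm sgd}=\frac{L\Delta\sigma^2}{\epsilon^4},\qquad
R_*=JA^2=b^3N_{\rm sgd},\qquad
N_*=d^2JA^4=\frac{d^2b^5L\Delta\sigma^4}{\epsilon^6}.
$$

### 3.1 Lazy Perturbation Algorithm

The gradient of $\beta P$ has Lipschitz constant $bL$, compared with $L$ for the gradient of $F$. It can therefore be refreshed less often. In Algorithm 1, every fresh sample comes from an independently and uniformly chosen client.

> **Algorithm 1: Lazy perturbation**
>
> Set $\epsilon_1=\epsilon/32$, $T=\lceil L\Delta/\epsilon_1^2\rceil$ and $x^0=0$. In round $t=0,\dots,T-1$:
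>
> 1. If $t$ is a multiple of $\lfloor 1/b\rfloor$, compute a new estimate $\hat p$ of $\nabla P(x^t)$. Otherwise keep $\hat p$.
> 2. Let $\hat g$ be the average of $\lceil\sigma^2/\epsilon_1^2\rceil$ fresh gradients at $x^t$.
> 3. Set $x^{t+1}=x^t-\dfrac{\epsilon_1}{L}\dfrac{\hat g+\beta\hat p}{\|\hat g+\beta\hat p\|}$, with $0/0=0$.
>
> Output one of $x^0,\dots,x^{T-1}$, chosen uniformly.

**Two-call estimator.** Take $g_1,g_2$ from (1) with $\rho=\epsilon_1/(\beta M\sigma\|g_1\|)$. Put $X=(g_2-g_1)/\rho$, or $X=0$ if $g_1=0$. Let $\hat p$ average $\lceil(32A)^2\rceil$ independent copies of $X$. The vector $g_1+\beta X$ is the quasi-gradient (1) with $\alpha=\beta/\rho$, which we allow to exceed one.

**Single-call estimator.** Put $\varrho=\epsilon_1/(bL)$ and draw a uniform unit vector $v$. Take fresh gradients $g_\pm$ at $x^t\pm\varrho v$, and put

$$
X=\frac{d}{4\varrho}\bigl(\|g_+\|^2-\|g_-\|^2\bigr)v .
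$$

Let $\hat p$ average $\lceil16d^2(32A)^4\rceil$ independent copies. This is a symmetric form of the spherical estimator of Flaxman et al. (2005), applied to $P$.

## 4 Convergence Analysis

An instance is *admissible* if it satisfies the following assumptions. All proofs are in the Appendix.

**Assumption 4.1 (Smoothness).** Every sample loss is twice differentiable with an $M$-Lipschitz Hessian. For all $i$ and $x$, $\mathbb E\|\nabla^2F_i(x;\xi)\|^2\le L^2$.

**Assumption 4.2 (Bounded noise and heterogeneity).** For all $i,x,\xi$, $\|\nabla F_i(x;\xi)-\nabla F(x)\|\le\sigma$.

**Assumption 4.3 (Smooth penalty and bounded gap).** The gradient $\nabla P$ is $L^2$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

The first two assumptions imply the three assumptions of Sun et al. (2023). For quadratic sample losses, the smoothness of $P$ follows from Assumption 4.1. The constant $M$ enters our upper bounds only through the choice of $\rho$.

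**Proof sketch.** In the hard instance, $F$ has a chain of about $J$ traps. At each trap, the penalty pulls the model in a hidden direction $u$. The gradient of $F$ reveals the way out only after the model has followed this pull.

The dependence of the noise on $u$ enters through a stereographic projection. This map is conformal, so it rescales isotropic noise equally in all directions. The law of one gradient therefore depends on $u$ through a single scalar, and finding $u$ from fresh calls takes order $d^2A^4$ calls.

At each trap, only a fraction of order $A^{-2}$ of the samples depend on $u$ at all. We disguise these samples so that their first gradient does not identify them. Hence order $A^2$ repeated calls are needed before one of them is likely to be used again. An algorithm must pay one of these two costs at a constant fraction of the traps.

**Theorem 4.4 (Lower bound).** *There are universal constants $c_*,C_*>0$ with the following property. Suppose that*

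$$
0<b\le\tfrac12,\qquad A\ge C_*,\qquad J\ge C_*,\qquad M\ge \frac{L^2A^2}{\sigma},\qquad d\ge C_*(A^2+J\log J).
\tag{3}
$$

*Then every $(N,R)$-algorithm that reaches accuracy $\epsilon$ satisfies*

$$
R\ge c_*R_*\qquad\text{or}\qquad N\ge c_*N_* .
$$

*This holds even if all clients have the same distribution. For single-call algorithms, it holds even if every sample loss is also required to be $L$-smooth.*

**Theorem 4.5 (Upper bounds).** *Let $0<b\le1/2$ and $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. Algorithm 1 reaches accuracy $\epsilon$ in $O(L\Delta/\epsilon^2)$ rounds in each of the following cases.*

1. *If $A\le1/32$, take $\hat p=0$. Then $R=0$ and $N=O(N_{\rm sgd})$.*
2. *If $A>1/32$ and $J\ge1$, the two-call estimator gives $R=O(R_*)$ and $N=O(N_{\rm sgd})$.*
3. *If $A>1/32$ and $J\ge1$, the single-call estimator gives $R=0$ and $N=O(N_{\rm sgd}+N_*)$.*

**Corollary 4.6 (Tight trade-off).** *Assume (3), and let $d$ be at least a sufficiently large constant times $b^{-3/2}$. The optimal number of calls for a single-call algorithm to reach accuracy $\epsilon$ is $\Theta(N_*)$. Among algorithms that reach accuracy $\epsilon$ with fewer than $c_*N_*$ calls, the optimal number of repeated calls is $\Theta(b^3N_{\rm sgd})$.*

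**Corollary 4.7 (Local interval).** *Fix $L,\sigma,\Delta,\beta$ with $0<b\le1/2$, and let constants depend on them. Let $T$ be large and $\epsilon=32\sqrt{L\Delta/T}$. Let $M/T$ and $d/(T\log T)$ exceed a sufficiently large constant. The smallest average local interval $K=N/(mT)$ that reaches accuracy $\epsilon$ in $T$ rounds is $\Theta(T/m)$. For single-call algorithms it is $\Theta(d^2T^2/m)$.*

**Remark 4.8.** The schedule $\rho=O(1/\sqrt T)$ of FedSpeed, with $\alpha\le1$, gives $A=O(1)$ at accuracy $\epsilon\asymp T^{-1/2}$. By Theorem 4.5(1), that order of accuracy needs no second gradient. The second gradient becomes necessary for a dimension-free guarantee once $\epsilon$ falls a sufficiently large constant factor below $\alpha\rho L\sigma$, subject to the other conditions in (3).

**Remark 4.9.** The hard instances also separate single calls from the unmodified update (1). Take $\alpha=1$ and $M=L^2A^2/\sigma$. By Taylor's theorem, wherever $\|\nabla F\|\le\sigma$, the mean of $\tilde g$ is within $2\beta^2M\sigma^2=2bA^3\epsilon$ of $\nabla\mathcal L$. This error is negligible when $bA^3$ is small.

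**Remark 4.10.** The factor $d^2$ persists when all parameters, including $M$, are fixed and $\epsilon\to0$. Apply Theorem 4.4 to the subclass with smoothness constant $L'$ given by $L'^2=\epsilon\sqrt{M/\sigma}/\beta$. Then $J$ and $A^2$ are of order $1/\epsilon$. Single-call algorithms therefore need $\Omega(d^2\epsilon^{-3})$ calls when $d\gtrsim\epsilon^{-1}\log(1/\epsilon)$. We do not claim that this last exponent is tight.

## 5 Conclusion

We have determined, in high dimension, how far the extra gradient of FedSpeed can be reduced while its gradient-norm penalty is still optimized. Under the conditions of Corollary 4.6, order $b^3N_{\rm sgd}$ second gradients suffice. With a sufficiently small constant fraction of that number, no algorithm improves in order on estimating the penalty by a derivative-free method. The results concern worst-case optimization from gradients of population samples, and make no claim about test accuracy. The sharp bounds in low dimension, and for fixed $M$, remain open.

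# Appendix

Section A analyzes the two estimators. Section B proves the theorems and corollaries.

## A Gradient Perturbation

Write $\Gamma(x)=\|\nabla F(x)\|+\sigma$. This bounds the norm of every stochastic gradient at $x$. By dominated convergence,

$$
\nabla P(x)=\frac1m\sum_i\mathbb E\bigl[\nabla^2F_i(x;\xi)\nabla F_i(x;\xi)\bigr],
$$

so $\|\nabla P\|\le L\Gamma$. It follows that $\|\nabla\mathcal L\|\ge(1-b)\Gamma-\sigma$, and hence

$$
\Gamma\le2\|\nabla\mathcal L\|+2\sigma .
\tag{4}
$$

**Lemma A.1.** *Let $A>1/32$. Either estimator, computed at $x$, satisfies $\beta\,\mathbb E\|\hat p-\nabla P(x)\|\le2\epsilon_1\Gamma(x)/\sigma$.*

*Proof.* Note that $32A=b\sigma/\epsilon_1$.

For the two-call estimator, Taylor's theorem gives

$$
\|X-\nabla^2F_i(x;\xi)g_1\|\le\tfrac12M\rho\|g_1\|^2\le\frac{\epsilon_1\Gamma}{2\beta\sigma}.
$$

The vector $\nabla^2F_i(x;\xi)g_1$ has mean $\nabla P(x)$ and second moment at most $L^2\Gamma^2$. The average of its copies has expected error at most $L\Gamma/(32A)=\epsilon_1\Gamma/(\beta\sigma)$. Adding the two errors proves the claim.

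For the single-call estimator, $\mathbb EX=\frac d\varrho\mathbb E[P(x+\varrho v)v]$. By the divergence theorem, this is the average of $\nabla P$ over the ball of radius $\varrho$ about $x$. The bias is therefore at most $L^2\varrho=\epsilon_1/\beta\le\epsilon_1\Gamma/(\beta\sigma)$.

Since $L\varrho\le\sigma$, we have $\|g_+-g_-\|\le4\sigma$ and $\|g_\pm\|\le2\Gamma$. Thus $\|X\|\le4d\sigma\Gamma/\varrho$. The expected sampling error of the average is at most $\sigma\Gamma/(\varrho(32A)^2)=\epsilon_1\Gamma/(\beta\sigma)$. ∎

## B Proofs for Analysis

### B.1 Proof of Theorem 4.5

Let $e^t=\hat g+\beta\hat p-\nabla\mathcal L(x^t)$. The batch size gives $\mathbb E\|\hat g-\nabla F(x^t)\|\le\epsilon_1$.

Suppose that $A>1/32$, and let $\bar x$ be the point of the last refresh. Then $\|x^t-\bar x\|\le\epsilon_1/(bL)\le\sigma/L$. Consequently

$$
\beta\|\nabla P(x^t)-\nabla P(\bar x)\|\le\epsilon_1,\qquad
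\Gamma(\bar x)\le2\|\nabla\mathcal L(x^t)\|+3\sigma,
$$

where the second bound uses (4). Lemma A.1 and $\epsilon_1\le\sigma/32$ now give

$$
\mathbb E\|e^t\|\le8\epsilon_1+\tfrac18\mathbb E\|\nabla\mathcal L(x^t)\| .
\tag{5}
$$

If $A\le1/32$ and $\hat p=0$, then $\beta\|\nabla P\|\le b\Gamma\le\epsilon_1\Gamma/\sigma$, and (5) again follows from (4).

We use the standard inequality $\langle g,(g+e)/\|g+e\|\rangle\ge\|g\|-2\|e\|$ for normalized steps (cf. Cutkosky & Mehta, 2020). Since $\mathcal L$ is $2L$-smooth,

$$
\mathcal L(x^{t+1})\le\mathcal L(x^t)-\frac{\epsilon_1}{L}\bigl(\|\nabla\mathcal L(x^t)\|-2\|e^t\|-\epsilon_1\bigr).
$$

Summing over $t$ and applying (5) yields

$$
\frac3{4T}\sum_{t<T}\mathbb E\|\nabla\mathcal L(x^t)\|\le\frac{L\Delta}{\epsilon_1T}+17\epsilon_1\le18\epsilon_1 .
$$

The output therefore has accuracy $24\epsilon_1\le\epsilon$.

Line 2 uses $O(N_{\rm sgd})$ calls in total. In cases 2 and 3 there are at most $2bT+1=O(J)$ refreshes. Each uses $O(A^2)$ calls in case 2, and $O(d^2A^4)$ fresh calls in case 3. ∎

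### B.2 The Hard Instance

Fix three $C^\infty$ functions on $\mathbb R$:

- $\Psi$ is odd and nondecreasing, equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$, and has $\Psi'(3/2)\ge2$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/4]$, and equals $0$ on $[1,\infty)$.
- $h$ is a probability density supported in $[1/8,1/4]$. Put $\mu=\int t^2h(t)\,dt\in[1/64,1/16]$.

Below, $c$ and $C$ denote positive constants that depend only on these functions. We fix a sufficiently small constant $\delta>0$. After that we take $C_*$ large and $c_*$ small.

**Parameters.** Let $n=\lfloor d/2\rfloor$. The losses depend on $2n$ coordinates and ignore a possible last one. Let $\Theta=(\theta,\vartheta)\in\mathbb R^n\times\mathbb R^{n+1}$ have law $\mathcal N(0,I/n)$, conditioned on $\|\Theta\|\le2$. The conditioning removes an event of probability at most $e^{-cn}$. By rotation invariance, $\mathbb E\Theta\Theta^\top=\nu I/n$, and $\nu\in[1/2,1]$ for large $n$. Set

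$$
\epsilon_0=\frac{\epsilon}{\delta^4},\qquad
r=\frac{2\epsilon}{\nu\mu\delta^7bL},\qquad
\lambda=\Bigl(\frac{\delta Lr}{\sigma}\Bigr)^2,\qquad
\ell=\Bigl\lfloor\frac{\Delta}{2\epsilon_0r}\Bigr\rfloor,\qquad
B=\frac{\sqrt\ell}{\delta^4}.
$$

Direct substitution gives

$$
\frac{\epsilon_0}{r}\le\delta^3L,\qquad
\frac{\delta\sigma\sqrt\lambda}{r}=\delta^2L,\qquad
\frac\beta2(\delta\sigma)^2\nu\mu\lambda=\delta\epsilon_0r .
\tag{6}
$$

We have $\lambda\asymp A^{-2}$ and $\ell\asymp J$, with constants depending on $\delta$. For large $C_*$, condition (3) ensures

$$
\lambda\le\delta^2,\qquad n\lambda\ge\delta^{-3},\qquad \epsilon_0\le\sigma,\qquad 2\le\ell\le n/2 .
\tag{7}
$$

It also makes $n/(\ell\log n)$ as large a constant as we wish.

Finally, choose $p\in\{\lambda,\delta^2\}$ and put $\gamma=\sqrt{\lambda/p}\le1$. The choice $p=\lambda$ gives the general trade-off. The choice $p=\delta^2$ gives $L$-smooth sample losses.

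**Gates.** For $s\in\mathbb R^\ell$, let $H(s)=-\sum_k\Psi(s_k)$ and $Q(s)=\|\nabla H(s)\|^2$. Define

$$
\phi_k(s)=\chi(Q(s))\,\mathbf 1\bigl\{|s_j|>3/2\text{ for all }j<k,\ |s_k|<3/2\bigr\}.
$$

If some $|s_j|=3/2$, then $Q(s)\ge4$, so $\chi(Q)$ vanishes nearby. Hence each $\phi_k$ is smooth, and every point has a neighborhood on which at most one $\phi_k$ is nonzero. Moreover, $\|DQ\|\le C\sqrt Q$, while $D^2Q$ and $D^3Q$ are diagonal with bounded entries. The derivatives of $\phi_k$ up to order three are therefore bounded by $C$.

**Stereographic projection.** For $w\in\mathbb R^n$, let

$$
S(w)=\frac{(\|w\|^2-1,\ 2w)}{1+\|w\|^2},\qquad q(w)=\frac4{(1+\|w\|^2)^2}.
$$

These satisfy

$$
\|S\|=1,\qquad DS^\top S=0,\qquad DS^\top DS=qI,\qquad \nabla q(u)=-2u\ \text{ if }\|u\|=1 .
\tag{8}
$$

The second identity will let us vary the amplitude of $S$ without creating cross terms, as in the twists of Nash (1954).

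**Soft projection.** For $y\in\mathbb R^n$, let $\hat y=y/\sqrt{B^2+\|y\|^2}$ and $\pi(y)=B\hat y$. Then

$$
D\pi=t_y(I-\hat y\hat y^\top),\qquad t_y=\sqrt{1-\|\hat y\|^2}.
\tag{9}
$$

For $j=1,2,3$, we have $\|D^jS\|,\|D^jq\|\le C$ and $\|D^j\pi\|\le CB^{1-j}$. These bounds do not depend on $n$, because a base point and three directions span at most four dimensions.

**Mean loss.** Take orthonormal vectors $v_1,\dots,v_\ell\in\mathbb R^n$, forming the columns of $V$, and unit vectors $u_1,\dots,u_\ell\in\{\pm n^{-1/2}\}^n$. For $z=(y,w)$, write $s=V^\top\pi(y)$. Define

$$
\kappa_k(w)=\chi\Bigl(\frac{\|w-2\delta u_k\|^2}{\delta^2}\Bigr),
$$

$$
\bar F(z)=H(s)-\delta^3\sum_k\phi_k(s)s_k\kappa_k(w)+\tfrac12\|w\|^2+\sqrt{B^2+\|y\|^2}.
$$

We call the $k$-th term of the sum the $k$-th *key term*.

**Samples.** A sample is $\xi=(\tau,\Theta,\iota_1,\dots,\iota_\ell)$. Here $\tau$ is uniform on $(0,1)$. Given $\tau$, the *marks* $\iota_k$ are independent Bernoulli variables with mean $ph(\tau)$, which is at most $1/2$ for small $\delta$. The vector $\Theta$ is independent of $\tau$ and the marks. Let $\vartheta_0$ be the first coordinate of $\vartheta$, and put

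$$
Z(z;\xi)=\tau\langle\theta,w\rangle+\tau\gamma\sum_k\phi_k(s)\Bigl[\iota_k\langle\vartheta,S(w+u_k)\rangle+(1-\iota_k)\vartheta_0\Bigr].
$$

Every client has the sample loss

$$
F_i(x;\xi)=\epsilon_0r\,\bar F(x/r)+\delta\sigma r\,Z(x/r;\xi).
\tag{10}
$$

We have $\mathbb EZ=0$, $\mathbb E\tau^2=1/3$ and $\mathbb E[\tau^2\iota_k]=p\mu$. Since at most one gate is locally nonzero, (8) gives

$$
\mathbb E\|\nabla Z\|^2=\frac\nu3+\nu\mu\lambda\sum_k\Bigl[\phi_k^2\,q(w+u_k)+\frac{\|\nabla_y\phi_k\|^2}{3\mu np}\Bigr].
\tag{11}
$$

Let $U=\bar F+\delta\sum_k\phi_k^2q(w+u_k)$ and $\zeta=\beta\epsilon_0/r\le\delta^3$. By (6) and (11),

$$
\frac{\mathcal L(rz)}{\epsilon_0r}=U(z)+\frac\zeta2\|\nabla\bar F(z)\|^2+\frac{\delta}{3\mu np}\sum_k\|\nabla_y\phi_k\|^2+\text{const}.
\tag{12}
$$

### B.3 Admissibility and Large Gradients

**Lemma B.1 (Bounded derivatives).** *The norms of $D^2\bar F$, $D^3\bar F$ and the Hessian of $\|\nabla\bar F\|^2$ are at most $C$.*

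*Proof.* We have $\|D^j\kappa_k\|\le C\delta^{-j}$ for $j\le3$, and $|s_k|\le3/2$ on the support of $\phi_k$. So the key terms have derivatives up to order three bounded by $C$. Also $\|\nabla H\|\le C\sqrt\ell\le CB$, and $D^2H,D^3H$ are bounded. The first two claims follow from the chain rule and the bounds on $D^j\pi$.

For the last claim, it remains to bound $D^3\bar F[\nabla\bar F,\cdot,\cdot]$.

If $Q(s)\le1$, then $\|\nabla_y\bar F\|\le C$. Third derivatives involving $w$ come only from the key terms. They vanish unless $\|w\|\le3\delta$, in which case $\|\nabla_w\bar F\|\le C$ too. This settles the case $Q(s)\le1$.

If $Q(s)>1$, the key terms vanish locally. Put $g=V\nabla H(s)$, so that $f:=\nabla_y\bar F=D\pi\,g+\hat y$ has norm at most $CB$. The third derivative of the square root is $O(1/B)$. So is every term of $D^3(H\circ s)$ that contains $D^2\pi$ or $D^3\pi$. Each of these contributes at most $C$. The remaining term is

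$$
-\sum_k\Psi'''(s_k)\,\langle v_k,D\pi f\rangle\,(D\pi\,v_k)(D\pi\,v_k)^\top .
$$

Only indices with $|s_k|\le2$ contribute. By (9), $D\pi f=t_y^2g+t\hat y$ for a scalar $t$ with $|t|\le2\|g\|+1\le CB$. For the contributing indices, $|\langle v_k,g\rangle|\le C$ and $|\langle v_k,\hat y\rangle|\le2/B$. All coefficients are therefore bounded. Orthonormality of the $v_k$ and $\|D\pi\|\le1$ finish the proof. ∎

**Lemma B.2 (Admissibility).** *Instance (10) satisfies Assumptions 4.1–4.3. If $p=\delta^2$, every sample loss is $L$-smooth.*

*Proof.* Since $\|\nabla Z\|\le C$, the noise is at most $C\delta\sigma\le\sigma$.

Near a given point at most one gate, say $\phi_k$, is nonzero. Hence $\|\nabla^2Z\|\le C\gamma(\iota_k+|\vartheta_0|)$, and

$$
\mathbb E\|\nabla^2Z\|^2\le C\gamma^2(p+1/n)\le C\lambda .
$$

By (6) and Lemma B.1, the root mean square norm of the sample Hessian is at most $C\delta^2L\le L$. If $p=\delta^2$, then $\|\nabla^2Z\|\le C\sqrt\lambda/\delta$ for every sample, and every sample Hessian has norm at most $C\delta L\le L$.

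The third derivative of a sample loss is at most

$$
\frac{C(\epsilon_0+\delta\sigma)}{r^2}\le \frac{C\delta^{14}L^2A^2}{\sigma}\le M .
$$

By Lemma B.1, (6), (7) and (11),

$$
\|\nabla^2P\|\le C(\epsilon_0/r)^2+C(\delta\sigma/r)^2\lambda\le C\delta^4L^2\le L^2 .
$$

Finally, the two squared-gradient terms in (12) are nonnegative and vanish at $z=0$. We have $U(0)=B+\delta$ and $\inf U\ge B-\ell-2\delta^3$. The initial gap is thus at most $2\ell\epsilon_0r\le\Delta$. ∎

**Lemma B.3 (Large gradient).** *If $|s_\ell|\le1$, then $\|\nabla\mathcal L(rz)\|\ge4\epsilon$.*

*Proof.* Write $U(y,w)=G(s,w)+\sqrt{B^2+\|y\|^2}$, where

$$
G(s,w)=H(s)+\tfrac12\|w\|^2+\sum_k\bigl[\delta\phi_k^2q(w+u_k)-\delta^3\phi_ks_k\kappa_k(w)\bigr].
$$

*Step 1: $\|\nabla_sG\|\ge\delta^3$ or $\|\nabla_wG\|\ge\delta^3$.* If $Q(s)\ge1/4$, then $\|\nabla_sG\|\ge1/2-C\delta$.

Otherwise, let $k$ be the first index with $|s_k|<3/2$. It exists because $|s_\ell|\le1$. Near $s$ we have $\phi_k=1$, and all other gates vanish. Put $t=\|w-2\delta u_k\|$. If $t\le\delta/2$, then $\kappa_k(w)=1$ and

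$$
\partial_{s_k}G=-\Psi'(s_k)-\delta^3\le-\delta^3 .
$$

If $t>\delta/2$, then $\|w\|\le5t$, and (8) gives $\|\nabla q(w+u_k)+2u_k\|\le Ct$. Therefore

$$
\|\nabla_wG\|=\|w+\delta\nabla q(w+u_k)-\delta^3s_k\nabla\kappa_k\|\ge t-C\delta t-C\delta^2\ge\delta/4 .
$$

*Step 2: $\|\nabla U\|\ge\delta^3/8$.* Since $\nabla_wU=\nabla_wG$, we may assume $\|\nabla_sG\|\ge\delta^3$. Let $g=t_yV\nabla_sG$. By (9),

$$
\nabla_yU=g+(1-\langle\hat y,g\rangle)\hat y .
$$

The derivative $\partial_{s_j}G$ vanishes when $|s_j|>2$. Hence $|\langle\hat y,g\rangle|\le2\sqrt\ell\,\|g\|/B=2\delta^4\|g\|$.

If $t_y\ge1/2$, take the inner product of $\nabla_yU$ with $g/\|g\|$. This gives $\|\nabla_yU\|\ge(1-4\delta^8)\delta^3/2-2\delta^4\ge\delta^3/8$. The same argument applies whenever $\|g\|\ge\delta^3/2$. In the remaining case, $\|\hat y\|>\sqrt3/2$ and $\|g\|<\delta^3/2$, so $\|\nabla_yU\|\ge\|\hat y\|-2\|g\|\ge1/2$.

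*Step 3.* We have $\|\nabla\bar F\|\le\|\nabla U\|+C\delta$. Differentiate (12), and use Lemma B.1, $\zeta\le\delta^3$ and $np\ge\delta^{-3}$. This gives

$$
\|\nabla\mathcal L(rz)\|\ge\epsilon_0\bigl[(1-C\delta^3)\|\nabla U\|-C\delta^4\bigr]\ge\frac{\epsilon_0\delta^3}{16}=\frac{\epsilon}{16\delta}\ge4\epsilon .\qquad∎
$$

### B.4 The Cost of One Stage

Choose $V$ uniformly among orthonormal frames, and choose the $u_k$ independently and uniformly. Fix the random seed of the algorithm. We may assume that it respects its budgets for any sequence of answers, by stopping it when a budget would be exceeded. We treat its output as one more fresh call.

In this subsection, $\Theta$ is an *unconditioned* Gaussian. All parameters and formula (10) stay the same. We account for this change in Section B.5.

**Staged oracle.** The run is divided into stages $k=1,\dots,\ell$. During stage $k$, a call is answered by the gradient of (10), modified by evaluating $H$ and all gates at

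$$
s^{<k}=(s_1,\dots,s_{k-1},0,\dots,0).
$$

The stage ends just after a call of either of the following types:

1. a call at a point with $\|w-2\delta u_k\|\le\delta$;
2. a repeated call on a sample with $\iota_k=1$.

The run stops if stage $\ell$ ends.

Since $\phi_j(s^{<k})=0$ for $j>k$, answers in stage $k$ involve only the vectors and marks with index at most $k$. The vector $v_k$ enters only through the $k$-th key term, and hence only at a call of type 1.

For a small constant $c_0\in(0,1)$, put

$$
N_0=\lfloor c_0n^2/\lambda^2\rfloor,\qquad R_0=\lfloor c_0/p\rfloor .
$$

The constant $c_0$ will not depend on $\delta$, so both numbers are positive for small $\delta$. By (7), $N_0\le n^4$. Call a stage *short* if it ends after at most $N_0$ calls, of which at most $R_0$ are repeated.

Fix a stage $k$, together with $V$ and $u_1,\dots,u_{k-1}$, and write $u=u_k$. Call $\omega=(\tau,\Theta,\iota_1,\dots,\iota_{k-1})$ the *body* of a sample, and let $\mathbb P_0$ be its law. Omit the $k$-th key term, which changes only answers of type 1. Denote the resulting answer at $z$ by $\mathsf a_0(z,\omega)$ if $\iota_k=0$, and by $\mathsf a_u(z,\omega)$ if $\iota_k=1$. The function $\mathsf a_0$ does not depend on $u$.

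The next lemma disguises a marked sample as an unmarked one.

**Lemma B.4 (Disguise).** *Fix $z$ and $u$. Put $\phi=\phi_k(s^{<k})$ and*

$$
a=a(z,u)=\sqrt{1+\gamma^2\phi^2q(w+u)}\in[1,\sqrt5].
$$

*For a fresh sample one can construct a body $\tilde\omega$ with the following properties.*

1. *If $\iota_k=0$, then $\tilde\omega=\omega$. If $\iota_k=1$, then $\mathsf a_0(z,\tilde\omega)=\mathsf a_u(z,\omega)$.*
2. *$\mathbb P(\iota_k=1\mid\tilde\omega)\le Cp$.*
3. *The law $\mathbb P_a$ of $\tilde\omega$ depends on $(z,u)$ only through $a$, and $\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le Cp^2(a-a')^2$.*

*Proof.* If $\iota_k=0$ or $\phi=0$, set $\tilde\omega=\omega$. When $\phi=0$, its gradient also vanishes, because the gate is nonnegative. So the two answers agree in that case.

Suppose that $\iota_k=1$ and $\phi>0$. The other gates vanish nearby. With $S$ evaluated at $w+u$, the gradient of $Z$ is

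$$
\bigl(\tau\gamma\langle\vartheta,S\rangle\nabla_y\phi,\ \ \tau(\theta+\gamma\phi\,DS^\top\vartheta)\bigr).
$$

An unmarked body $\tilde\omega$ would give $(\tilde\tau\gamma\tilde\vartheta_0\nabla_y\phi,\ \tilde\tau\tilde\theta)$. The two coincide if we set

$$
\tilde\tau=a\tau,\qquad \tilde\theta=\frac{\theta+\gamma\phi\,DS^\top\vartheta}{a},\qquad \tilde\vartheta_0=\frac{\langle\vartheta,S\rangle}{a}.
$$

A marked sample has $\tau\le1/4$, so $\tilde\tau<1$. Draw the other components of $\tilde\omega$ from their conditional law under $\mathbb P_0$. This proves property 1.

Given $\iota_k=1$, the variable $\tau$ has density $h$. By (8), the three variables just defined are then independent. Their laws are, respectively, the density $h(t/a)/a$, $\mathcal N(0,I/n)$ and $\mathcal N(0,1/(na^2))$. The conditional density of $\tilde\omega$ with respect to $\mathbb P_0$ is therefore

$$
\Lambda_a(\tilde\omega)=h(\tilde\tau/a)\exp\bigl(-(a^2-1)n\tilde\vartheta_0^2/2\bigr).
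$$

This formula also holds when $\phi=0$, where $a=1$.

Since $\mathbb P(\iota_k=1)=p$, the density of $\mathbb P_a$ is $1-ph(\tilde\tau)+p\Lambda_a\ge1/2$. The posterior probability of the mark is at most $2p\Lambda_a\le Cp$, which proves property 2.

Finally, $|\partial_a\Lambda_a|\le C(1+n\tilde\vartheta_0^2)$ on $[1,\sqrt5]$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le2p^2\,\mathbb E_{\mathbb P_0}(\Lambda_a-\Lambda_{a'})^2\le Cp^2(a-a')^2 .\qquad∎
$$

**Lemma B.5 (Short stages are rare).** *For every $k$, stage $k$ is short with probability at most $1/8$.*

*Proof.* Condition on $V$, on $u_1,\dots,u_{k-1}$, and on the bodies of all samples drawn before stage $k$. These determine the earlier run, and we may assume that it reaches stage $k$. The vector $u=u_k$ is still uniform. The $k$-th marks of the old samples are independent of $u$ and of each other, and each has mean at most $Cp$.

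Consider the following auxiliary run of at most $N_0$ further calls. For an old sample, put $\tilde\omega=\omega$. For a fresh sample, construct $\tilde\omega$ by Lemma B.4 at the point of its first call. Answer every call, fresh or repeated, by $\mathsf a_0(z,\tilde\omega)$.

By property 1, this run makes the same calls as the staged run, up to and including a call that ends the stage. Let $Y$ be the list of the new bodies $\tilde\omega$. All calls of the auxiliary run are functions of $Y$.

*Calls of type 2.* The auxiliary run uses a sample only through $\tilde\omega$. So, given $(u,Y)$, each sample has $\iota_k=1$ with probability at most $Cp$, by property 2. The probability that one of the first $R_0$ repeated calls has type 2 is at most $CpR_0\le Cc_0$.

*Calls of type 1.* Let $u^{(j)}$ be $u$ with its $j$-th sign flipped. The numbers $\|w+u\|^2$ and $\|w+u^{(j)}\|^2$ differ by $4|w_j|/\sqrt n$. Both are at least $(\|w\|-1)^2$, and $1+(\|w\|-1)^2\ge(1+\|w\|^2)/3$. The mean value theorem gives, for every $z$,

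$$
\sum_{j=1}^n\bigl(a(z,u)-a(z,u^{(j)})\bigr)^2\le\frac{C\gamma^4\|w\|^2}{n(1+\|w\|^2)^6}\le\frac{C\gamma^4}{n}.
$$

Let $\mathbb Q_u$ be the law of $Y$ given $u$. The chain rule for the KL divergence, property 3 and $p\gamma^2=\lambda$ yield

$$
\sum_j\mathrm{KL}(\mathbb Q_u\|\mathbb Q_{u^{(j)}})\le\frac{CN_0\lambda^2}{n}\le Cc_0n .
$$

Write $u[j]$ for the $j$-th coordinate of $u$, and $u[-j]$ for the others. Independence of the coordinates, followed by convexity of the KL divergence, bounds the mutual information:

$$
I(u;Y)\le\sum_jI\bigl(u[j];Y\mid u[-j]\bigr)\le\sum_j\mathbb E\,\mathrm{KL}(\mathbb Q_u\|\mathbb Q_{u^{(j)}})\le Cc_0n .
$$

Let $\mathcal E$ be the event that the auxiliary run makes a call of type 1. Such a call has $w\ne0$ and $\langle w,u\rangle\ge\delta\ge\|w\|/3$. If $u$ were independent of $Y$, Hoeffding's inequality would bound the probability of $\mathcal E$ by $N_0e^{-n/18}\le e^{-n/20}$. The data-processing inequality for the indicator of $\mathcal E$ therefore gives

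$$
\mathbb P(\mathcal E)\le\frac{I(u;Y)+\log2}{n/20}\le Cc_0+\frac Cn .
$$

The bounds for the two types add to at most $1/8$ when $c_0$ is small and $n$ is large. ∎

### B.5 Proof of Theorem 4.4

Suppose that

$$
N+1\le\ell N_0/4,\qquad R\le\ell R_0/4 .
\tag{13}
$$

We show that the algorithm does not reach accuracy $\epsilon$. There are three events to exclude.

*All stages end.* By (13), at most $\ell/2$ completed stages can fail to be short. If all $\ell$ stages end, at least $\ell/2$ of them are short. By Lemma B.5 and Markov's inequality, this has probability at most $1/4$.

*A call finds a later direction by chance.* Call a query made in stage $k$ *stray* if $|s_j|\ge1$ for some $j\ge k$. Consider the event that the $t$-th call is made in stage $k$. This event, and the queried point on it, are determined by $v_1,\dots,v_{k-1}$, the vectors $u_j$ and the samples. Indeed, no earlier answer involves $v_k,\dots,v_\ell$.

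Given these variables, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Since $\|\pi(y)\|\le B$, the standard bound for spherical caps gives

$$
\mathbb P(|s_j|\ge1)\le2e^{-n/(4B^2)} .
$$

There are at most $N+1\le n^5$ calls and at most $n$ indices. So some call is stray with probability at most

$$
2n^6\exp\bigl(-\delta^8n/(4\ell)\bigr)\le1/8 ,
$$

because $n/(\ell\log n)$ is large.

*The Gaussian conditioning matters.* The conditioned and unconditioned samples can be coupled so that they all agree, except with probability at most $n^5e^{-cn}\le1/8$.

With probability at least $1/2$, none of these events occurs. Near a query in stage $k$ that is not stray, $H$ and all gates take the same values at $s$ and at $s^{<k}$. The staged run is then identical to the true run on instance (10). Its final call, which is the output $\hat x$, is made in some stage $k\le\ell$ and is not stray. Thus $|s_\ell|<1$ at the output, and Lemma B.3 gives $\|\nabla\mathcal L(\hat x)\|\ge4\epsilon$.

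Averaging over the seed and over $(V,u_1,\dots,u_\ell)$ shows that some fixed instance has $\mathbb E\|\nabla\mathcal L(\hat x)\|\ge2\epsilon$. This instance is admissible by Lemma B.2.

For either choice of $p$, we have $\ell N_0\asymp d^2JA^4=N_*$. For $p=\lambda$, we also have $\ell R_0\asymp JA^2=R_*$. So (13) holds whenever $N<c_*N_*$ and $R<c_*R_*$, which proves the first claim. If $R=0$, the second condition in (13) is automatic. We may then take $p=\delta^2$, for which every sample loss is $L$-smooth. ∎

### B.6 Proof of Corollaries 4.6 and 4.7

Condition (3) implies the hypotheses of cases 2 and 3 of Theorem 4.5. Also $N_*/N_{\rm sgd}=d^2b^3A^2$, which is as large a constant as needed under the assumptions of Corollary 4.6. The single-call algorithm then uses $O(N_*)$ calls. The two-call algorithm uses fewer than $c_*N_*$ calls, of which $O(R_*)$ are repeated. Theorem 4.4 gives both matching lower bounds.

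In Corollary 4.7, $A^2\asymp J\asymp T$, so (3) holds, and Algorithm 1 uses exactly $T$ rounds. Moreover, $N_{\rm sgd}\asymp R_*\asymp T^2$ and $N_*\asymp d^2T^3$. Since $N\ge R$, Theorem 4.4 gives $N=\Omega(T^2)$ for every algorithm, and $N=\Omega(d^2T^3)$ for single-call algorithms. Theorem 4.5 matches both bounds. Dividing by $mT$ completes the proof. ∎
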